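# Nonlinear gene regulatory networks are identifiable from mixed cell populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-cell RNA sequencing (scRNA-seq) yields noisy counts from cells of unknown types, and each type has its own gene regulatory network. The mixture Poisson log-normal model recovers these networks when regulation is linear. Identifiability results for nonparametric mixtures, in turn, rely on conditional independence or on well separated components. We show that none of these assumptions is needed. Let each of $G$ cell types have a log-density made of arbitrary analytic interactions among at most $k$ genes. The networks may be unknown, different and dense. If any two types differ, however slightly, in the regulation of more than $K=(2G-2)\{1+k(k-1)(2G-1)\}$ genes, then the unlabeled counts determine all the types and their networks. Without any such condition, every network is determined outside a set of $K$ genes. The bound does not depend on the number $p$ of genes, and it is exact for $k=1$. We also give a version for smooth densities. For networks of bounded degree we find the minimax rate of estimation, and show that order $\log p$ cells suffice to recover edges of fixed strength.

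## 1 Introduction

Cells of different types regulate the same genes in different ways. An scRNA-seq experiment measures many types at once, but it returns small counts and no type labels. A method for inferring gene regulatory networks (GRNs) must therefore separate regulation from both sampling noise and the mixing of types.

Tang, Wang, Xiao and Xi (2022) addressed this with the mixture Poisson log-normal (MPLN) model, in which log-expression is Gaussian within each type. They proved identifiability, positive definiteness of the Fisher information, and consistency in fixed dimension. Xiao et al. (2021) gave high-dimensional theory for one population. The Gaussian layer forces regulation to be linear, whereas real regulation saturates and is cooperative. Nonlinear methods such as GENIE3 (Huynh-Thu et al., 2010) need the cells to be clustered first. Tang et al. proposed the joint treatment of nonlinearity and mixed populations as a direction for further research.

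The first question is whether that problem has a unique answer. Mixing creates nonlinear dependence, so one distribution might be explained by quite different collections of types and networks. Most of the theory of nonparametric mixtures excludes this through conditional independence. Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) assume that the coordinates, or at least three blocks of them, are independent within components. For product components, $2G-1$ distinguishing coordinates are needed and suffice (Tahmasebi et al., 2018; Vandermeulen and Scott, 2019; see also Lovitz and Petrov, 2023). Results on mixtures of graphical models create independence by conditioning. They use small separators and rank conditions (Anandkumar et al., 2012), or a known graph of bounded degree (Gordon et al., 2023). For mixtures of different directed graphs, Saeed et al. (2020) recover a graph representing their union. Another approach assumes well separated components (Aragam et al., 2020), which excludes the highly mixed populations that motivated the MPLN model.

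We assume only that genes interact in small groups: the log-density of each type is a sum of unknown functions of at most $k$ genes. The case $k=2$ contains all Gaussian and Gaussian copula models. The general case contains all directed networks with at most $k-1$ regulators per gene. The network may be complete, so no conditional independence need hold.

Our main theorem shows that these mixtures are identifiable once the types differ in more than $K$ genes, where $K<4G^2k^2$. The differences can be arbitrarily small, so the cells need not be clusterable. To our knowledge, this is the first identifiability theorem for overlapping nonparametric components with unrestricted pairwise interactions. We also prove that the Fisher information is positive definite, and that any failure of identifiability is confined to $K$ genes per type. For networks of bounded degree we construct a minimax optimal estimator, whose rate is the same as if the cell types were observed.

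Section 2 gives the model and the theorems, Section 3 the estimator, and Section 4 some consequences. Section 5 discusses what remains open. The proofs are in the supplementary material.

## 2 Model and Theoretical properties

### 2.1 A nonlinear mixture model for scRNA-seq data

We observe independent copies $(l_i,Y_i)$, $i=1,\dots,n$, of a library size $l>0$ and a count vector $Y\in\mathbb N^p$. The type $Z$ and the log-expression vector $X$ are latent, and $l$ is independent of $(Z,X)$. The model is

$$
Y\mid X,Z,l\ \sim\ \prod_{j=1}^p\mathrm{Poisson}(le^{X_j}),\qquad X\mid Z=g\ \sim\ f_g,\qquad \mathbb P(Z=g)=\pi_g>0,
\tag{1}
$$

for $g=1,\dots,G$, with $G\ge2$. The $f_g$ are positive densities on an open box $\mathcal X\subseteq\mathbb R^p$, possibly all of $\mathbb R^p$. Both $\pi_g$ and $f_g$ are unknown.

Let $q_{gj}$ be the conditional density of $X_j$ given the other genes in type $g$. It describes how gene $j$ is regulated. The network of type $g$ joins $j$ and $j'$ when $q_{gj}$ depends on $x_{j'}$. This relation is symmetric, and for Gaussian $f_g$ it is the off-diagonal support of the precision matrix.

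A smooth function $v$ has *order at most $k$* if $\partial_{j_1}\cdots\partial_{j_{k+1}}v\equiv0$ whenever $j_1,\dots,j_{k+1}$ are distinct. Every sum of smooth functions of at most $k$ variables has this property.

Two types *differ at gene $j$* if $q_{gj}\not\equiv q_{hj}$, or equivalently if $f_g/f_h$ depends on $x_j$. The number of genes at which two densities differ in the state $x$ is

$$
\rho_x(f,f')=\#\{j:\ \partial_j\log f(x)\ne\partial_j\log f'(x)\}.
$$

A perturbation of the model multiplies each $\pi_gf_g$ by $1+t\psi_g+o(t)$, where $\psi_g\in L^2(f_g)$ is smooth and has order at most $k$. Its Fisher information is

$$
I(\psi)=\mathrm E\big[\mathrm E\{\psi_Z(X)\mid l,Y\}^2\big].
$$

We call the information *positive definite* if $I(\psi)>0$ unless all $\psi_g$ vanish.

### 2.2 Theoretical properties

Fix $k\ge1$ and put

$$
K=(2G-2)\{1+k(k-1)(2G-1)\}.
$$

We use the following conditions.

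- **(C1)** Each $\log f_g$ is infinitely differentiable and has order at most $k$.
- **(C2)** The open set $\Omega=\{x:\rho_x(f_g,f_h)>K\text{ for all }g\ne h\}$ is connected and dense in $\mathcal X$.
- **(C2′)** Each $f_g$ is real analytic, and any two types differ at more than $K$ genes.

Condition (C1) does not restrict the number or strength of the edges. Conditions (C2) and (C2′) are alternatives. They count the genes at which types differ and say nothing about the size of the differences. With pairwise interactions, two types need 15 such genes and three types need 45.

**Theorem 1.** *Suppose that model (1) satisfies (C1), and either (C2) or (C2′).*

*(I) Let a second model have at most $G$ types, satisfy (C1), and give the same law of $(l,Y)$. In the case of (C2′), let its densities be analytic too. Then it has exactly $G$ types and, after relabeling, the same proportions and densities. In particular, it has the same networks.*

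*(II) If $k\ge2$, the Fisher information is positive definite.*

The types of the second model are not required to differ from each other. The next theorem drops this requirement for both models.

**Theorem 2.** *Let two models satisfy (C1), have at most $G$ types each, and give the same law of $(l,Y)$. Denote their densities by $f_g$ and $f'_h$. For every $g$ and $x$ there is an $h$ with $\rho_x(f_g,f'_h)\le K$.*

*If the densities are analytic, then for every $g$ there are an $h$ and a set of at most $K$ genes outside which $f_g$ and $f'_h$ have identical conditional densities. Their networks agree on all pairs not contained in this set.*

The proofs study linear relations among the densities. Tang et al. exclude such relations through the explicit moments of the log-normal law, which are not available here. We use two steps instead. First, in a minimal linear relation, a Wronskian calculation writes the ratio of any two densities as a quotient of functions of bounded order. This device goes back to Borel, and was used for vanishing sums in function fields by Voloch (1985) and Brownawell and Masser (1986). Second, we prove that if $v$ has bounded order and $e^v$ is such a quotient, then the gradient of $v$ has boundedly many nonzero entries. This is the main new step, and it uses Hermite's approximation of the exponential in a nilpotent algebra. The passage from minimal relations to uniqueness follows the matroid approach of Lovitz and Petrov (2023) for product tensors.

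For estimation in high dimension we use the following conditions instead of those above. Fix integers $d,\alpha\ge1$ and constants $M\ge G$, $\delta>0$, and put $D=(2G-2)(2d+1)^2$. The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure.

- **(C3)** $\mathcal X=(0,1)^p$, $M^{-1}\le l\le M$ and $\pi_g\ge M^{-1}$. Every network has degree at most $d$. Every $\log q_{gj}$, and each of its partial derivatives of order at most $\alpha$, is continuous and bounded in absolute value by $M$.
- **(C4)** For $g\ne h$, more than $2D$ genes satisfy $\|q_{gj}-q_{hj}\|_2>\delta$.

The *strength* of the pair $\{j,j'\}$ in type $g$ is the larger of $\|q_{gj}-\int q_{gj}\,dx_{j'}\|_2$ and the same quantity with $j,j'$ exchanged. It is positive exactly on the edges. Write

$$
\nu=\frac n{\log p},\qquad \varepsilon_n=\Big(\frac{\log\log\nu}{\log\nu}\Big)^{\alpha}.
$$

**Theorem 3.** *Assume (C3)–(C4). There are constants $C_0,\nu_0$, depending only on $G,d,\alpha,M,\delta$, with the following property. If $\nu\ge\nu_0$, then with probability at least $1-(p\nu)^{-1}$ the estimator of Section 3 satisfies*

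$$
\min_\sigma\max_{g,j}\|\hat q_{\sigma(g)j}-q_{gj}\|_2\le C_0\varepsilon_n,
\tag{2}
$$

*where $\sigma$ ranges over permutations of the types. If all edges have strength above $2C_0\varepsilon_n$, then on the same event all $G$ networks are recovered exactly.*

**Theorem 4.** *Let $\delta$ be small enough in terms of $G$, and let $p$ and $\nu$ exceed constants depending only on $G,d,\alpha,M$. There is a constant $c>0$, depending only on these four numbers, such that every estimator has loss (2) at least $c\varepsilon_n$, with probability at least $1/2$, at some model satisfying (C3)–(C4).*

*Every network estimator likewise fails with probability at least $1/2$ at some such model whose edges all have strength at least $c\varepsilon_n$. Both statements hold even if the cell types are observed.*

So order $\log p$ cells suffice for edges of fixed strength, with no irrepresentability or correlation decay condition. The missing labels cost only a constant factor in the error. The logarithmic rate comes from the Poisson noise, and is familiar from univariate Poisson demixing (Hengartner, 1997; Roueff and Rydén, 2005).

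Finally, conditions such as (C2) and (C4) cannot be removed.

**Proposition 1.** *(a) If $p\ge(2G-2)k$, there are two different analytic models with $G$ types that satisfy (C1) and give the same law of $(l,Y)$, although $\rho_x(f_g,f_h)=(2G-2)k$ for all $x$ and $g\neq h$. For $k\ge2$, their collections of networks differ.*

*(b) For suitable $M,\delta$ and all large $p$, identifiability fails under (C3) if (C4) is weakened to require only $(G-1)(d+1)^2/4$ genes.*

Thus $K$ is optimal for $k=1$, and is within a square of optimal in general. The number of genes in (C4) is optimal up to an absolute constant.

## 3 Algorithm

The estimator matches moments of small sets of genes. It never assigns a cell to a type. Let

$$
s=(2G-1)(2d+1),\qquad R=\Big\lfloor\frac{\log\nu}{8s\log\log\nu}\Big\rfloor .
$$

Let $\mathcal A$ be the set of vectors in $\{0,\dots,R\}^p$ with at most $s$ nonzero entries. Write $(y)_a=y(y-1)\cdots(y-a+1)$. For $a\in\mathcal A$, the statistic

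$$
U_{ia}=\prod_j l_i^{-a_j}(Y_{ij})_{a_j}
$$

is unbiased for $m_a=\mathrm Ee^{a^{\rm T}X}$.

**Algorithm 1.**

1. *Moment step.* Split the cells into $\lceil8\log(p\nu|\mathcal A|)\rceil$ groups of equal size, discarding the remainder. Let $\hat m_a$ be the median of the group means of $U_{ia}$.
2. *Fitting step.* Choose a model satisfying (C3)–(C4) whose moments are within $2\nu^{-1/4}$ of $\hat m_a$ for all $a\in\mathcal A$. If there is none, choose an arbitrary model.
3. *Network step.* In each fitted type, keep the pairs whose strength exceeds $C_0\varepsilon_n$.

For measurability, Step 2 takes the first acceptable member of a countable family that is dense with respect to these finitely many moments. We do not claim that this step runs in polynomial time.

## 4 Applications

### 4.1 Directed networks with hubs

Suppose that $f_g(x)=\prod_jf_{gj}(x_j\mid x_{\mathrm{pa}_g(j)})$ for a directed acyclic graph with at most $k-1$ parents per gene, and that the factors are positive and analytic. Then (C1) holds. A transcription factor may have any number of targets, and the graphs and causal orders may differ between types.

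Under (C2′), Theorem 1 identifies each $f_g$. Anything identifiable from a pure population without noise is therefore identifiable from the mixed counts. This includes the Markov equivalence class of each graph under faithfulness. It also includes the directed graph itself in the identifiable additive noise models of Peters et al. (2014).

### 4.2 Gaussian copulas and the MPLN model

A Gaussian copula model (Liu, Lafferty and Wasserman, 2009) with positive analytic marginal densities has an analytic log-density of order at most 2. Mixtures of such models, with unknown type-specific marginals and arbitrary nonsingular correlation matrices, are thus identifiable when any two types differ at more than $(2G-2)(4G-1)$ genes.

In the MPLN model, let $\mu_g$ and $\Theta_g$ be the means and precision matrices. Two types differ at gene $j$ when row $j$ of $\Theta_g-\Theta_h$, or entry $j$ of $\Theta_g\mu_g-\Theta_h\mu_h$, is nonzero. Tang et al. need only distinct means, because they compare with other Gaussian mixtures. Under (C2′), no analytic nonlinear model of order $k$ with at most $G$ types can imitate the MPLN model either.

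## 5 Discussion

Bounded interaction order can replace both Gaussianity and conditional independence in the identification of mixed populations.

Connectedness in (C2) is needed for smooth densities, because a hub gene can switch the labels. Let $\phi$ be the standard normal density on $\mathbb R^p$ and let $\eta(u)=e^{-1/u^2}$, with $\eta(0)=0$. The two functions $\phi(x)\exp\{\pm\eta(x_1)\sum_{j>1}\tanh x_j\}$ keep the same sum when $\eta(u)$ is replaced by $\mathrm{sign}(u)\eta(u)$.

Several questions remain open. For $k\ge2$, the best value of $K$ lies between $(2G-2)k$ and the value given here. Theorem 3 requires bounded degree, and we prove no rate for dense networks. We have also treated the library sizes as observed, as Tang et al. do.

---

# SUPPLEMENTARY MATERIAL

## S1 Technical proofs

### S1.1 Notation

For a set $S$ of indices write $\partial_S=\prod_{j\in S}\partial_j$. For a multi-index $\gamma$, write $\partial^\gamma$ for the corresponding derivative and $|\gamma|$ for its total order. Let $\|z\|_0$ be the number of nonzero entries of $z$. For smooth $v$, the set $\{x:\|\nabla v(x)\|_0\le K\}$ is relatively closed. By Leibniz's rule, a product of functions of orders at most $a$ and $b$ has order at most $a+b$.

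A *circuit* in a finite indexed list of vectors is a minimal linearly dependent sublist. We use a standard fact about matroids (Oxley, 2011, Chapter 4). The relation "two indices coincide or lie in a common circuit" is an equivalence relation, and the span of the list is the direct sum of the spans of its classes.

For a smooth map $u=(u_1,\dots,u_m)$, let $V(x)\subseteq\mathbb R^m$ be the span of all the vectors $\partial^\gamma u(x)$, including $u(x)$. A nonempty open box is *regular* for $u$ if $V(x)$ is constant on it. It is then regular for every sublist, by coordinate projection.

### S1.2 Some Lemmas

**Lemma S1.** *Let $w\in L^1(\mathcal X)$ and $l>0$. If $\int\mathbb P(Y=y\mid X=x,l)\,w(x)\,dx=0$ for all $y$, then $w=0$ almost everywhere.*

**Lemma S2.** *Every nonempty open subset of $\mathcal X$ contains a regular box for $u$. On a regular box, $c^{\rm T}u\equiv0$ if and only if $c\perp V$.*

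**Lemma S3.** *Near a point $x$, let $v$ have order at most $k$, and let $A,B$ have order at most $a$. If $Be^v=A$ near $x$ and $B(x)\ne0$, then $\|\nabla v(x)\|_0\le2ka$.*

**Lemma S4.** *Let $u_r=A_re^{v_r}$, $r=1,\dots,m$, where $m\ge2$, each $v_r$ has order at most $k$, and each $A_r$ has order at most $b$. Suppose that the restrictions of the $u_r$ to a regular box form a circuit. Then throughout this box, for all $r,r'$,*

$$
\|\nabla(v_r-v_{r'})\|_0\le\kappa(m,b):=m-2+2k(m-1)b+k(k-1)(m-1)(m-2).
$$

Note that $\kappa(m,b)$ increases with $m$, and that $K=\kappa(2G,0)$.

**Proof of Lemma S1.** Multiply by $\prod_jz_j^{y_j}$, with $z\in(0,1)^p$, and sum over $y$. This gives

$$
\int\exp\Big\{-\sum_jl(1-z_j)e^{x_j}\Big\}w(x)\,dx=0.
$$

So the Laplace transform of a finite signed measure on $(0,\infty)^p$ vanishes on an open set. By analyticity it vanishes on the whole open orthant, and the measure is zero. ∎

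**Proof of Lemma S2.** Choose $x_0$ in the open set with $\dim V(x_0)$ maximal. Choose derivatives of $u$ that form a basis of $V(x_0)$, and let $U(x)$ be the matrix with these derivatives as columns. By continuity and maximality, they form a basis of $V(x)$ on a box around $x_0$. On that box, $\partial_jU=U\Gamma_j$ for smooth matrices $\Gamma_j$.

If $c^{\rm T}U(x_0)=0$, then $c^{\rm T}U$ solves a homogeneous linear differential equation along every segment starting at $x_0$. It therefore vanishes on the box. Hence $V(x)\subseteq V(x_0)$, and equality follows by dimension.

For the last statement, differentiate $c^{\rm T}u\equiv0$ in one direction, and use $u(x)\in V$ in the other. ∎

**Proof of Lemma S3.** Rescaling $A$, we may assume $v(x)=0$. Let $\mathcal R=\mathbb C[y_1,\dots,y_p]/(y_1^2,\dots,y_p^2)$. For a smooth function $w$ define

$$
\tau w(t)=\sum_{S}\partial_Sw(x)\,t^{|S|}\prod_{j\in S}y_j\ \in\ \mathcal R[t].
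$$

This is the formal Taylor series of $w(x+ty)$ modulo the $y_j^2$. Thus $\tau$ is multiplicative and $\tau(e^v)=\exp(\tau v)$, where the exponential is a finite sum. If $w$ has order at most $a$, then $\tau w$ has degree at most $a$ in $t$. In particular,

$$
\tau v(t)=Lt+P_2t^2+\dots+P_kt^k,\qquad L=\sum_j\partial_jv(x)\,y_j,
$$

for some $P_2,\dots,P_k\in\mathcal R$.

*Step 1. We remove $P_2,\dots,P_k$.* Define $z_1,\dots,z_k\in\mathbb C$ by $\prod_{i=1}^k(1+z_it)=\sum_{r=0}^kt^r/r!$. The right side equals $e^t$ modulo $t^{k+1}$. Taking logarithms gives $\sum_iz_i=1$ and $\sum_iz_i^r=0$ for $2\le r\le k$. Therefore $\sum_i\tau v(z_it)=Lt$.

Substitute $z_it$ for $t$ in the identity $\tau B\cdot\exp(\tau v)=\tau A$, and multiply over $i$. We obtain

$$
\tilde B(t)\,e^{Lt}=\tilde A(t),
\tag{S1}
$$

where $\tilde A,\tilde B\in\mathcal R[t]$ have degree at most $N=ka$, and $\tilde B(0)=B(x)^k$ is a nonzero scalar.

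*Step 2. We show that $L^{2N+1}=0$.* Repeated integration by parts gives Hermite's identity

$$
w^{2N+1}\int_0^1u^N(1-u)^Ne^{uw}\,du=Q_1(w)e^w-Q_0(w),
$$

where $Q_0,Q_1$ are polynomials of degree at most $N$. The left side is a power series with leading term $\beta w^{2N+1}$, where $\beta=\int_0^1u^N(1-u)^Ndu>0$. Put $w=Lt$, multiply by $\tilde B$, and use (S1):

$$
Q_1(Lt)\tilde A(t)-Q_0(Lt)\tilde B(t)\equiv\beta B(x)^kL^{2N+1}t^{2N+1}\pmod{t^{2N+2}}.
$$

The left side has degree at most $2N$ in $t$. Hence $L^{2N+1}=0$.

*Step 3.* In $\mathcal R$ we have

$$
L^{2N+1}=(2N+1)!\sum_{|S|=2N+1}\ \prod_{j\in S}\partial_jv(x)\,y_j .
$$

The square-free monomials are linearly independent. So at most $2N$ entries of $\nabla v(x)$ are nonzero. ∎

**Proof of Lemma S4.** There is a relation $\sum_rc_ru_r=0$, unique up to scale, and all $c_r$ are nonzero. By Lemma S2, $\dim V=m-1$ throughout the box. The set where the conclusion holds is closed. It is therefore enough to prove the conclusion at one point of an arbitrary nonempty open subset $O$ of the box.

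*Step 1. We choose derivatives that span $V$.* Put $\gamma_0=0$. Since $\dim V\ge1$, the map $u$ does not vanish identically on $O$, and we shrink $O$ so that $u\ne0$ on it.

Suppose that $\partial^{\gamma_0}u,\dots,\partial^{\gamma_i}u$ are independent on $O$, with $i<m-2$. If all their first derivatives stayed in their span throughout $O$, the coefficients would be smooth. By induction all derivatives of $u$ would then lie in that span, which contradicts $\dim V=m-1$. So some $\partial_j\partial^{\gamma_{i'}}u$, with $i'\le i$, leaves the span at a point of $O$. Call it $\partial^{\gamma_{i+1}}u$ and shrink $O$ around that point.

Each step adds at most one variable and one order of differentiation. We obtain $\gamma_0,\dots,\gamma_{m-2}$ with $|\gamma_i|\le i$, all supported in a set $J$ with $|J|\le m-2$. The vectors $\partial^{\gamma_i}u$ are independent on $O$.

*Step 2. We apply Cramer's rule.* The $(m-1)\times m$ matrix

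$$
E_{ir}=e^{-v_r}\,\partial^{\gamma_i}(A_re^{v_r})
$$

has rank $m-1$ on $O$. Its kernel is spanned by $(c_re^{v_r})_r$, and also by the vector $(W_r)_r$ of its signed maximal minors. Hence no $W_r$ vanishes on $O$, and

$$
c_rW_{r'}\,e^{v_r-v_{r'}}=c_{r'}W_r .
\tag{S2}
$$

*Step 3. We bound the orders.* Fix $x\in O$, freeze the variables in $J$, and regard all functions as functions of the other variables.

If $\gamma\ne0$ is supported in $J$, then $\partial^\gamma v_r$ has order at most $k-1$ in these variables, since it already contains a derivative in a variable of $J$. The entry $E_{ir}$ is a sum of terms, each a derivative of $A_r$ times at most $|\gamma_i|$ such factors. It therefore has order at most $b+(k-1)i$. So each $W_r$ has order at most

$$
a=(m-1)b+(k-1)(m-1)(m-2)/2 .
$$

By (S2) and Lemma S3, $\nabla(v_r-v_{r'})(x)$ has at most $2ka$ nonzero entries outside $J$. Adding $|J|\le m-2$ gives $\kappa(m,b)$. ∎

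### S1.3 Proof of Theorem 1, part I

Under (C2′), the set $\Omega$ is dense, because a nonzero analytic function is nonzero on a dense open set. So $\Omega$ is open and dense under either condition.

Let the second model have proportions $\pi'_h$ and densities $f'_h$, for $h\le G'\le G$. The two conditional laws of $Y$ given $l$ agree for almost every $l$. Lemma S1 and continuity give

$$
\sum_g\pi_gf_g-\sum_h\pi'_hf'_h=0\quad\text{on }\mathcal X .
\tag{S3}
$$

Take any box in $\Omega$ that is regular for the list of all $G+G'$ densities, and restrict the densities to it. Apply Lemma S4 with $b=0$ and $m\le2G$. Two members of a circuit have $\rho_x\le K$, so no circuit contains two of $f_1,\dots,f_G$. These densities therefore lie in $G$ different classes.

By the direct sum decomposition, (S3) holds separately on each class. Since $f_g>0$, its class contains some $f'_h$. As $G'\le G$, we conclude that $G'=G$ and that each class contains exactly one $f'_h$. So for some permutation $\sigma$,

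$$
\pi_gf_g=\pi'_{\sigma(g)}f'_{\sigma(g)}\quad\text{on the box, for all }g .
\tag{S4}
$$

In the analytic case, (S4) extends to $\mathcal X$ by the identity theorem.

Under (C2), let $E_\sigma$ be the set of $x\in\Omega$ at which, for all $g$, the two sides of (S4) have equal values and equal gradients. These finitely many sets are closed in $\Omega$. Their union is dense in $\Omega$ by Lemma S2, so it equals $\Omega$.

They are also disjoint. If $x\in E_\sigma\cap E_{\sigma'}$ with $\sigma\ne\sigma'$, then $\sigma(g)=\sigma'(h)$ for some $g\ne h$. This forces $\rho_x(f_g,f_h)=0$, which is impossible in $\Omega$. Since $\Omega$ is connected, it equals a single $E_\sigma$. By density and continuity, (S4) holds on $\mathcal X$.

Integrating gives $\pi_g=\pi'_{\sigma(g)}$, and then $f_g=f'_{\sigma(g)}$. ∎

### S1.4 Proof of Theorem 1, part II

If $I(\psi)=0$, then Lemma S1 gives $\sum_g\pi_g\psi_gf_g\equiv0$. Take a box in $\Omega$ that is regular for $(\psi_gf_g)_g$.

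Suppose that some $\psi_g$ does not vanish identically on this box. Then the nonzero members of the list contain a circuit of size $m$, with $2\le m\le G$. Lemma S4 with $b=k$ gives $\rho_x(f_g,f_h)\le\kappa(G,k)$ on the box for some $g\neq h$. But for $G,k\ge2$,

$$
K-\kappa(G,k)=G+k(G-1)\{3G(k-1)-2k\}>0 .
$$

This contradicts the definition of $\Omega$. Hence all $\psi_g$ vanish on every regular box in $\Omega$. The union of these boxes is dense in $\mathcal X$, so $\psi\equiv0$. ∎

### S1.5 Proof of Theorem 2

Identity (S3) still holds. On any regular box it holds separately on each class. By positivity, the class of $f_g$ contains some $f'_h$, and the two lie in a common circuit. Lemma S4 gives $\rho_x(f_g,f'_h)\le K$ on the box. The set $\{x:\min_h\rho_x(f_g,f'_h)\le K\}$ is thus dense and closed, which proves the first claim.

In the analytic case, choose a point of the box at which every derivative $\partial_j\log(f_g/f'_h)$ that is not identically zero is nonzero. It follows that at most $K$ of these derivatives are not identically zero. For every other $j$, the ratio $f_g/f'_h$ does not depend on $x_j$. The two conditional densities of gene $j$ then coincide, and so do its two neighborhoods. ∎

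### S1.6 Proof of Theorem 3

From now on, $c$ and $C$ denote positive constants that depend only on $G,d,\alpha,M,\delta$. For a density $f$, write $f_S$ for its marginal on the genes in $S$.

**Lemma S5.** *Under (C3), if $|S|\le s$, then $f_{g,S}\ge c$, and $f_{g,S}$ and its derivatives of order at most $\alpha$ are bounded by $C$.*

**Lemma S6.** *Let two models satisfy (C3)–(C4), with mixture densities $F=\sum_g\pi_gf_g$ and $F'=\sum_g\pi'_gf'_g$. Then*

$$
\min_\sigma\max_{g,j}\|q_{gj}-q'_{\sigma(g)j}\|_2\le C\Delta,\qquad\Delta=\max_{|S|\le s}\|F_S-F'_S\|_2 .
$$

**Proof of Theorem 3.** A Poisson variable with mean $\lambda$ has $r$th moment at most $(\lambda+r)^r$. Hence $\mathrm EU_{ia}^2\le(CR)^{2Rs}\le\nu^{1/4}$ for large $\nu$.

Since $|\mathcal A|\le\{p(R+1)\}^s$, there are at most $C\log p\log\nu$ groups in Step 1, each with at least $c\nu/\log\nu$ cells. By Chebyshev's inequality, for large $\nu$ each group mean is within $\nu^{-1/4}$ of $m_a$ with probability at least $3/4$. Hoeffding's inequality and a union bound give

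$$
\max_{a\in\mathcal A}|\hat m_a-m_a|\le\nu^{-1/4}
$$

with probability at least $1-(p\nu)^{-1}$. On this event Step 2 succeeds, and the fitted moments are within $3\nu^{-1/4}$ of the true ones.

Fix $S$ with $|S|\le s$. Let $w$ be the difference between the true and fitted marginal densities in the variables $\lambda_j=e^{x_j}\in(1,e)$, $j\in S$. By Lemma S5 and Jackson's approximation theorem, $w$ is within $CR^{-\alpha}$ in $L^2$ of the polynomials of degree at most $R$ in each variable.

This space has an orthonormal basis of products of Legendre polynomials. The monomial coefficients of each basis element have absolute sum at most $C^R$. The projection of $w$ on this space therefore has norm at most $C^R\nu^{-1/4}$. Since $C^R=\nu^{o(1)}$, we obtain

$$
\|w\|_2\le CR^{-\alpha}+C^R\nu^{-1/4}\le C\varepsilon_n .
$$

Returning to the variables $x_j$ changes the norm by at most a constant factor. Lemma S6 now gives (2).

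The map $q\mapsto q-\int q\,dx_{j'}$ is an orthogonal projection. So every strength is estimated within $C_0\varepsilon_n$, which proves the statement about the networks. ∎

**Proof of Lemma S5.** Fix $x_{S^c}$ and a reference value $x^0_S$. Changing one coordinate at a time writes $f_g(x_S,x_{S^c})/f_g(x_S^0,x_{S^c})$ as a product of $|S|$ ratios of values of the $q_{gj}$. Its logarithm, and the derivatives of that logarithm in $x_S$ up to order $\alpha$, are therefore bounded by $2Ms$. After normalization, the conditional density of $X_S$ given $x_{S^c}$ satisfies the stated bounds uniformly in $x_{S^c}$. Averaging over $X_{S^c}$ proves the lemma. ∎

**Proof of Lemma S6.** We remove the components one at a time with annihilating operators. Liu and Moitra (2021) use this strategy for Gaussian mixtures. Here each operator acts on a single gene.

*Step 1.* List the $2G$ densities in any order as $f^0,\dots,f^{2G-1}$, so that $F-F'=\sum_rc_rf^r$ with $|c_r|\ge M^{-1}$. Let $q^r_j$ be their conditional densities. Let $N_r[j]$ consist of $j$ and its neighbors in the network of $f^r$.

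Call genes $j_1,\dots,j_{2G-1}$ *admissible* if the sets $S_r=N_0[j_r]\cup N_r[j_r]$ are pairwise disjoint. Each $S_r$ has at most $2d+1$ elements. Moreover, $i\in S_r$ implies $j_r\in N_0[i]\cup N_r[i]$. So when the genes are chosen in order, the earlier choices exclude at most $(r-1)(2d+1)^2\le D$ values of $j_r$. The choice of $j_1$ is free.

For admissible genes put $S=\bigcup_rS_r$, so that $|S|\le s$. On $L^2((0,1)^S)$ define

$$
T_rw=w-q^r_{j_r}\int w\,dx_{j_r}.
$$

These operators have norm at most $1+e^M$. They commute, because $q^r_{j_r}$ does not involve $x_{j_{r'}}$ for $r'\ne r$.

Since $S\supseteq N_r[j_r]$, we have $T_rf^r_S=0$. Since $S\supseteq N_0[j_r]$, we have $T_rf^0_S=f^0_S\varphi_r$, where $\varphi_r=1-q^r_{j_r}/q^0_{j_r}$ depends only on $x_{S_r}$. Disjointness of the $S_r$ now gives

$$
T_1\cdots T_{2G-1}(F_S-F'_S)=c_0f^0_S\prod_r\varphi_r,\qquad\Big\|\prod_r\varphi_r\Big\|_2=\prod_r\|\varphi_r\|_2 .
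$$

By Lemma S5 and the bound $q^0_j\le e^M$,

$$
\prod_{r=1}^{2G-1}\|q^0_{j_r}-q^r_{j_r}\|_2\le C\Delta .
\tag{S5}
$$

*Step 2.* The conditional densities are bounded, so we may assume that $\Delta$ is below a small constant. Call two densities *close* if their conditional densities differ by more than $\delta/2$ in $L^2$ at no more than $D$ genes. By (C4) and the triangle inequality, no density is close to two of $f_1,\dots,f_G$.

Take $f^0=f_g$, and suppose that no other member of the list is close to it. Then we can choose admissible genes that make every factor in (S5) larger than $\delta/2$. This is impossible for small $\Delta$. Hence each $f_g$ is close to some $f'_{\sigma(g)}$. The map $\sigma$ is injective, so it is a permutation, and $f'_{\sigma(g)}$ is the only other member of the list that is close to $f_g$.

Now take $f^0=f_g$, $f^1=f'_{\sigma(g)}$, and any gene $j_1=j$. The remaining genes can be chosen admissibly so that their factors in (S5) exceed $\delta/2$. This gives $\|q_{gj}-q'_{\sigma(g)j}\|_2\le C\Delta$. ∎

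### S1.7 Proof of Theorem 4

We use moment matching. In this proof let $R=\lceil2\log\nu/\log\log\nu\rceil$. For $u=\cos\theta\in(-1,1)$, with $0<\theta<\pi$, put

$$
\chi(u)=\cos\{(R+2\alpha+2)\theta\}\,\sin^{2\alpha+1}\theta .
$$

For integers $0\le a<R$, the function $\cos^a\theta\sin^{2\alpha+2}\theta$ is a cosine polynomial of degree below $R+2\alpha+2$. Hence $\int_{-1}^1u^a\chi(u)\,du=0$. Since $d/du=-(\sin\theta)^{-1}d/d\theta$, we have $\|\chi^{(i)}\|_\infty\le CR^i$ for $i\le\alpha$. The Riemann–Lebesgue lemma gives $\|\chi\|_2\ge c$ for large $R$.

Let $A$ be the increasing affine map from $(1,e)$ onto $(-1,1)$, and set $\psi(x)=e^x\chi(A(e^x))$. Then $\psi$ satisfies the same bounds on $(0,1)$, and

$$
\int_0^1e^{ax}\psi(x)\,dx=0,\qquad a=0,\dots,R-1 .
\tag{S6}
$$

Define a null model with equal proportions and independent genes within each type. In type $g$, each of the first $2D+1$ genes has density proportional to $e^{gx/G}$. All other genes are uniform. This model satisfies (C3), and it satisfies (C4) for small $\delta$.

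For large $p$, the uniform genes contain at least $p/4$ disjoint pairs. For each such pair $\{j,j'\}$ define one alternative model. In all types, it replaces the joint density of this pair by

$$
1+\epsilon\,\psi(x_j)\psi(x_{j'}),\qquad\epsilon=c_1R^{-\alpha}.
$$

For small $c_1$, the derivative bounds on $\psi$ show that (C3)–(C4) still hold. Each alternative has exactly one edge, of strength $\epsilon\|\psi\|_2^2\ge c\varepsilon_n$. Any two alternatives have different networks, and are at distance at least $c\varepsilon_n$ in the loss (2).

Fix $l$. Let $P(y)$ be the probability of the count $y$ for a uniform gene, and let

$$
H(y)=\int_0^1\frac{(le^x)^y\exp(-le^x)}{y!}\,\psi(x)\,dx .
$$

Then $|H(y)|\le CP(y)$. Expand $\exp(-le^x)$ in its power series. By (S6), all terms of total degree below $R$ in $e^x$ integrate to zero. Therefore, for large $\nu$,

$$
\sum_y\frac{H(y)^2}{P(y)}\le C\sum_y|H(y)|\le C\sum_{r\ge R}\frac{(2eM)^r}{r!}\le\frac{C^R}{R!}\le\frac1\nu .
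$$

Given $l$, the chi-squared divergence of an alternative from the null for one cell is $\epsilon^2\{\sum_yH(y)^2/P(y)\}^2\le\nu^{-2}$. This remains true if $Z$ is observed. So the Kullback–Leibler divergence for $n$ cells is at most $n\nu^{-2}=\nu^{-1}\log p$.

By Fano's inequality, any rule for identifying the alternative has average error probability at least

$$
1-\frac{\nu^{-1}\log p+\log2}{\log(p/4)}\ge\frac12
$$

for large $p$ and $\nu$. A correct network identifies the alternative. So does an estimate whose loss is below half the distance between alternatives. Both claims follow. ∎

### S1.8 Proof of Proposition 1

Take $2G-2$ disjoint blocks of genes, a nonnegative function $w_b$ on each block, and a product density $\phi$. For $r=0,\dots,2G-1$, put

$$
u_r(x)=\phi(x)\prod_{b=1}^{2G-2}\{1+rw_b(x)\}.
$$

This is a polynomial in $r$ of degree at most $2G-2$. As in the classical example for binomial mixtures,

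$$
\sum_r(-1)^r\binom{2G-1}r u_r=0 .
$$

After normalization, the even and the odd terms give two mixtures with $G$ types and the same density.

(a) Use blocks of $k$ genes, let $\phi$ be standard normal, and let $w_b=\exp(\sum_jx_j)$, where the sum runs over block $b$. For $j$ in this block and $r\ne r'$,

$$
\partial_j\log\frac{u_r}{u_{r'}}=\frac{(r-r')w_b}{(1+rw_b)(1+r'w_b)}\ne0 .
$$

The network of $u_0$ is empty. For $r\ge1$, every block is a clique. So the two collections of networks differ when $k\ge2$.

(b) Let $\phi$ be uniform and $t=\lfloor d/2\rfloor+2$. Index the genes of a block by the pairs $\{i,i'\}\subseteq\{1,\dots,t\}$. Choose smooth, nonnegative, nonzero functions $\eta_+,\eta_-$ with disjoint compact supports in $(0,1)$, and put

$$
\omega_i=\prod_{i'>i}\eta_+(x_{\{i,i'\}})\prod_{i'<i}\eta_-(x_{\{i,i'\}}),\qquad w_b=\sum_{i=1}^t\omega_i .
$$

For $i\ne i'$ we have $\omega_i\omega_{i'}\equiv0$, so $1+rw_b=\prod_i(1+r\omega_i)$. Each gene occurs in two of these factors. It therefore has at most $2(t-2)\le d$ neighbors.

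The function $w_b$ depends on every gene of its block, and $(1+rw)/(1+r'w)$ is strictly monotone in $w$ for $r\neq r'$. Any two types thus differ at

$$
(2G-2)\binom t2\ge(G-1)(d+1)^2/4
$$

genes. The remaining requirements hold when $M$ is large and $\delta$ is small. ∎
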